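# A Simple Proof of Convergence for Random Walk Estimators of Graphlet Counts

Claude

*Autonomous unpublished manuscript*

Chen and Lui estimate the number of induced copies of a k-node graphlet from consecutive steps of a random walk. Their main theorem states that the estimate converges to the true count on every finite connected graph and from every start, provided the graphlet contains a path on k − 1 nodes. Their proof invokes the ergodic theorem for Markov chains, and their sample size bound invokes a separate Chernoff bound with a spectral proof. In this article, we derive both results from one short lemma and use neither tool. We solve a linear system, add a constant to the solution, and apply 1 − x ≤ e^(−x) once per step. When the count is positive, the mixing time is finite, and the relative error is at most one, the argument gives a sample size bound with explicit constants and no dependence on the start.

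CCS Concepts: • Theory of computation → Random walks and Markov chains;

Additional Key Words and Phrases: Graphlet count, random walk, Poisson equation, Chernoff bound

## 1 INTRODUCTION

Graphlet counts describe the local structure of a network. When the network can only be crawled, they must be estimated from a sample. Chen and Lui [3] examine each run of k − 1 consecutive nodes of a random walk, count the graphlets that can be seen from it, and re-weight the result. Their main theorem [3, Theorem 4.1] says that the average of these values converges almost surely to the true count. A companion result [3, Lemma 5.1] says how many steps suffice.

The proofs printed in [3] are short because the probabilistic work is cited. Convergence comes from the strong law of large numbers for Markov chains, and the sample size comes from the inequality of Chung et al. [4]. Our goal is to simplify the complete argument, including this cited work.

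**Summary of contributions.** Throughout, the graph is finite and connected, and the graphlet contains a path on k − 1 nodes, as in [3].

- *Elementary proof:* We prove the main theorem for every initial distribution, bipartite graphs included. The tools are rank–nullity, the inequality $1-x\le e^{-x}$, Markov's inequality, and the Borel–Cantelli lemma. We need no return times, law of large numbers, martingale concentration theorem, or spectral estimate.
- *Analytical bound:* The same lemma gives a sample size bound for positive counts, finite mixing time, and relative error $\epsilon\le1$. It implies the bound in [3] under two conventions left implicit there: the constant depends on k, and the failure probability is not close to one. We show that neither convention can be dropped.
- *Improved estimators:* Each of the two refined estimators in [3] needs only one more line of counting.

**Paper organization.** Section 2 reviews earlier proofs, and Section 3 fixes notation. Section 4 gives the key lemma and the main theorem. Sections 5 and 6 treat the sample size and the improved estimators, and Section 7 concludes. The deferred proofs are in the Appendix.

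## 2 RELATED WORK

### 2.1 Sampling Methods

Random walk estimators of graphlet statistics include those of Wang et al. [16], Han and Sethu [7], and Chen et al. [2]. The estimators studied here, the expanded chain, and the counting identities for their means are all from [3]. What we replace is the passage from the mean to convergence and concentration.

### 2.2 Convergence and Concentration

The textbook proof of the ergodic theorem splits the trajectory at return times and applies the strong law for independent variables [13]. A second route uses the Azuma–Hoeffding method, with the Poisson equation in Glynn and Ormoneit [6] and with hitting times in Moulos [12]. These bounds control additive error. Here they would make the sample size quadratic in the ratio of the maximum sample value to the mean, whereas [3] needs a linear dependence.

Lezaud [11] obtains variance-sensitive bounds by operator perturbation; see also Paulin [14]. Chung et al. [4] split the walk into subsampled walks, convert mixing time into a spectral bound, and solve a recursion for two orthogonal components. Saks et al. [15] recently replaced the recursion by product moments, while keeping the spectral conversion. Kachaiev [9] gives a short operator proof of the sharp additive bound. Huang and Li [8] and Zhu [17] prove Bernstein-type bounds under an iterated Poincaré inequality. Several of these works allow general state spaces or time-dependent functions, which we do not consider.

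Our ingredients are classical. The closest earlier arguments are the use of the Poisson equation in [6] and the exponential martingale of Donsker and Varadhan [5], which Cerf [1] also uses for finite-time bounds. Our test function can be viewed as a first-order substitute for the eigenfunction in the multiplicative theory of Kontoyiannis and Meyn [10]. The contribution is the observation that a shifted Poisson solution gives the relative-error bound directly, with no variance estimate. We are not aware of an earlier proof of that bound in this form.

## 3 PRELIMINARIES

### 3.1 Notations and Definitions

Let $G=(V,E)$ be a finite, simple, connected graph with at least one edge. Node $v$ has neighbor set $\mathcal N(v)$ and degree $d_v$. Fix a connected graph $g$ on $k\ge2$ nodes, called the *graphlet*. A *copy* is a set $F\subseteq V$ that induces a subgraph isomorphic to $g$, and $C$ is the number of copies. We omit the indices of [3], writing $C$ for $C_i^k$ and so on.

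For a real function $u$ on a finite set, let $\operatorname{osc}(u)=\max u-\min u$. Logarithms are natural.

### 3.2 Random Walk on Graphs

Let $v_1,v_2,\dots$ be the simple random walk on $G$, where $v_1$ has an arbitrary distribution $\varphi$. A step of the walk preserves $\pi(v)=d_v/(2|E|)$, because $\sum_{w\in\mathcal N(v)}\pi(w)/d_w=\pi(v)$.

## 4 ALGORITHMIC FRAMEWORK

### 4.1 Basic Idea

The estimator averages a nonnegative function $h$ with mean $\mu$ along the walk. We first write $h-\mu$ as the expected one-step decrease of a function $u$. Adding a large constant $a$ to $u$ makes it positive and nearly constant, so its expected *relative* decrease is nearly $(h-\mu)/a$.

For any positive function, the sum of these relative decreases has a bounded exponential moment. Since $h\ge0$, the word "nearly" costs only a small factor on $h$ and on $\mu$ separately. This is exactly the loss that a relative-error bound can absorb.

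### 4.2 Mathematical Description

For $l\ge1$, let $\mathcal M^{(l)}$ be the set of walks $X=(x_1,\dots,x_l)$ in $G$, called *states*. Put $X_t=(v_t,\dots,v_{t+l-1})$. For a function $u$ on states, define

$$(Qu)(X)=\frac1{d_{x_l}}\sum_{y\in\mathcal N(x_l)}u(x_2,\dots,x_l,y).$$

Thus $\mathbb E[u(X_{t+1})\mid X_1,\dots,X_t]=(Qu)(X_t)$. Define also

$$\pi_M(X)=\frac{\pi(x_1)}{d_{x_1}\cdots d_{x_{l-1}}}>0,\qquad \langle u\rangle=\sum_X\pi_M(X)u(X).$$

If $v_1$ has law $\pi$, then so does $v_2$, and both $X_1$ and $X_2$ have law $\pi_M$. Hence

$$\langle Qu\rangle=\langle u\rangle.\tag{1}$$

**LEMMA 4.1.** *Let $h:\mathcal M^{(l)}\to[0,\infty)$, $\mu=\langle h\rangle$, and $\hat\mu_n=\frac1n\sum_{t=1}^n h(X_t)$. The following hold for every initial distribution.*

*(a) There is a function $u$ with $u-Qu=h-\mu$.*

*(b) Suppose $\mu>0$, and let $H>0$ satisfy $H\ge\operatorname{osc}(u)$. For $n\ge1$ and $0<\epsilon\le1$,*

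$$\Pr\big[|\hat\mu_n-\mu|\ge\epsilon\mu\big]\le3\exp\Big(-\frac{\epsilon^2\mu n}{6H}\Big).\tag{2}$$

*(c) $\hat\mu_n\to\mu$ almost surely, and $\mathbb E[\hat\mu_n]\to\mu$.*

The proof is in Appendix A.1.

### 4.3 Derivation of the Unbiased Estimator

Take $l=k-1$. For a copy $F$, let $\mathcal B(F)$ be the set of states consisting of $k-1$ distinct nodes of $F$. Copies are induced, so $\beta=|\mathcal B(F)|$ depends only on $g$. It is nonzero exactly when $g$ contains a path on $k-1$ nodes.

Let $f(X)$ be the number of copies $F$ with $X\in\mathcal B(F)$. Since $g$ is connected, the remaining node of such a copy is adjacent to a node of $X$. So $f$ is the function that [3] computes from neighbor lists. For $\beta\ne0$, the estimator is

$$\hat C=\frac1n\sum_{t=1}^n h(X_t),\qquad h(X)=\frac{f(X)}{\beta\,\pi_M(X)}.\tag{3}$$

**THEOREM 4.2** (main theorem; [3, Theorem 4.1]). *If $\beta\ne0$, then for every initial distribution, $\hat C\to C$ almost surely and $\mathbb E[\hat C]\to C$ as $n\to\infty$.*

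PROOF. Each copy is counted by $\beta$ states, so $\langle h\rangle=\beta^{-1}\sum_Xf(X)=C$. Apply Lemma 4.1(c). □

*Unknown number of edges.* When only $|V|$ is known, [3, Equation (7)] uses

$$\hat C_U=\frac{\rho\,\hat C}{\hat D},\qquad \rho=\frac{|V|}{2|E|},\qquad \hat D=\frac1{n+k-2}\sum_{t=1}^{n+k-2}\frac1{d_{v_t}}.\tag{4}$$

The factor $|E|$ cancels in $\rho\hat C$. The function $1/d_v$ has $\pi$-mean $\rho$, so Lemma 4.1(c) with $l=1$ gives $\hat D\to\rho$ almost surely. Hence $\hat C_U\to C$ almost surely. The means also converge, because $\hat C$ is bounded and $\hat D\ge1/|V|$.

## 5 ANALYTICAL BOUND

*Definition 5.1 (Mixing time).* Let $T$ be the least integer $t\ge0$ such that, from every starting node, the law of the walk after $t$ steps is at total variation distance less than $1/8$ from $\pi$.

A step never increases the distance from $\pi$, so $T$ is the quantity $\tau(1/8)$ of [3]. We have $T\ge1$ because $\pi(v)\le1/2$ for all $v$. To make (2) explicit, it only remains to bound $\operatorname{osc}(u)$.

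**LEMMA 5.2.** *In Lemma 4.1, let $M=\max h$ and suppose $T<\infty$. Then $\operatorname{osc}(u)\le\frac43M(T+l-1)$.*

**THEOREM 5.3.** *Suppose $\beta\ne0$, $C>0$, and $T<\infty$. Let $M=\max h$ for the function $h$ in (3), and let $0<\epsilon\le1$ and $0<\delta<1$. For every initial distribution, $\Pr[|\hat C-C|\le\epsilon C]\ge1-\delta$ whenever*

$$n\ge8\,\frac MC\,\frac{\log(3/\delta)}{\epsilon^2}\,(T+k-2).\tag{5}$$

*The same guarantee holds for $\hat C_U$ whenever*

$$n\ge72\max\Big\{\frac MC,\frac{2|E|}{|V|}\Big\}\frac{\log(6/\delta)}{\epsilon^2}\,(T+k-2).\tag{6}$$

Both proofs are in Appendix A.2.

*Remark.* With $\|\varphi\|_\pi=\sum_v\varphi(v)^2/\pi(v)\ge1$, the corresponding thresholds in [3] are

$$B_1=\zeta\frac MC\frac{\log(\|\varphi\|_\pi/\delta)}{\epsilon^2}T,\qquad B_2=\zeta\max\Big\{\frac MC,\frac{2|E|}{|V|}\Big\}\frac{\log(2\|\varphi\|_\pi/\delta)}{\epsilon^2}(9T).$$

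They are derived there for $\epsilon\le1$, with an unspecified constant $\zeta$. We may take $\zeta=24(k-1)$. Indeed, $T+k-2\le(k-1)T$, and $\log(3y)\le3\log y$ for $y\ge2$.

Thus $n\ge B_2$ always implies (6). Likewise, $n\ge B_1$ implies (5) when $\|\varphi\|_\pi/\delta\ge2$. This covers every $\delta\le1/2$, and it covers every $\delta$ when the walk starts at a fixed node. Appendix B shows that the statement with $B_1$ is false if $\delta$ is unrestricted, or if $\zeta$ is required to be independent of $k$.

## 6 IMPROVED ESTIMATORS

The two refinements in [3] change only the function being averaged. Assume $\beta\ne0$, and write $\pi_M(\mathcal A)=\sum_{X\in\mathcal A}\pi_M(X)$.

### 6.1 Improvement for General Access Model

Let $\mathcal A(X)$ be the class of states with the same node set as $X$. The first refinement averages

$$h_1(X)=\frac{|\mathcal A(X)|\,f(X)}{\beta\,\pi_M(\mathcal A(X))}.$$

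Since $f$ is constant on each class $\mathcal A$, we have $\sum_{X\in\mathcal A}\pi_M(X)h_1(X)=\beta^{-1}\sum_{X\in\mathcal A}f(X)$. Summing over the classes gives $\langle h_1\rangle=C$.

### 6.2 Improvement for the Special Access Model

The second refinement averages

$$h_2(X)=\sum_{F:\,X\in\mathcal B(F)}\frac1{\pi_M(\mathcal B(F))},$$

where $F$ ranges over copies. Exchanging the sums shows that each copy contributes one to $\langle h_2\rangle$, so $\langle h_2\rangle=C$.

**THEOREM 6.1.** *Under their stated hypotheses, Theorems 4.2 and 5.3 remain true with $h$ replaced by $h_1$ or $h_2$, and $M$ by the maximum of that function.*

PROOF. Their proofs use only $h\ge0$ and $\langle h\rangle=C$. □

This includes Theorems 6.1 and 6.2 of [3].

## 7 CONCLUSION

One elementary tail inequality proves that the three estimators of Chen and Lui converge whenever $\beta\ne0$. When the count is positive and the mixing time is finite, a one-line contraction estimate turns the same inequality into a sample size bound for relative error at most one.

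## APPENDICES

## A PROOF OF THEOREMS AND LEMMAS

### A.1 Proof of Lemma 4.1

**(a)** Suppose $Qw=w$. If $w$ attains its maximum at a state, it also attains it at every successor of that state, since $Qw$ is an average over the successors. Any state $Y$ can be reached from any state $X$: walk from the last node of $X$ to the first node of $Y$, and then along $Y$. So $w$ is constant.

The kernel of $I-Q$ therefore consists of the constants, and its image has codimension one. By (1), the image lies in the hyperplane $\{w:\langle w\rangle=0\}$, so it equals this hyperplane. In particular, it contains $h-\mu$.

**(b)** Let $\psi$ be any function on states with values in $[a,b]$, where $a>0$. Put $r=(\psi-Q\psi)/\psi$. Then

$$Q\psi=(1-r)\psi\le e^{-r}\psi.$$

Let $R_t=r(X_1)+\dots+r(X_t)$, with $R_0=0$. Conditioning on $X_1,\dots,X_t$ gives

$$\mathbb E\big[e^{R_t}\psi(X_{t+1})\big]=\mathbb E\big[e^{R_t}(Q\psi)(X_t)\big]\le\mathbb E\big[e^{R_{t-1}}\psi(X_t)\big].$$

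Iterating yields $a\,\mathbb E[e^{R_n}]\le\mathbb E[\psi(X_1)]\le b$. By Markov's inequality, for every $z$,

$$\Pr[R_n\ge z]\le(b/a)\,e^{-z}.\tag{7}$$

Now set $a=2H/\epsilon$ and $b=a+H=(1+\epsilon/2)a$. We make two choices of $\psi$, both with values in $[a,b]$.

*Upper tail.* Take $\psi=a+u-\min u$. Since $h$ and $\mu$ are nonnegative, $r=(h-\mu)/\psi\ge h/b-\mu/a$. If $\hat\mu_n\ge(1+\epsilon)\mu$, then

$$R_n\ge\frac{n\mu}b\Big[(1+\epsilon)-\Big(1+\frac\epsilon2\Big)\Big]=\frac{\epsilon n\mu}{2b}.$$

*Lower tail.* Take $\psi=a+\max u-u$. Then $r=(\mu-h)/\psi\ge\mu/b-h/a$. If $\hat\mu_n\le(1-\epsilon)\mu$, then

$$R_n\ge\frac{n\mu}b\Big[1-(1-\epsilon)\Big(1+\frac\epsilon2\Big)\Big]\ge\frac{\epsilon n\mu}{2b}.$$

Since $b/a\le3/2$ and $b\le3H/\epsilon$, inequality (7) bounds the probability of each tail by $\frac32\exp(-\epsilon^2\mu n/(6H))$. Adding the two gives (2).

**(c)** If $\mu=0$, then $h\equiv0$ because $\pi_M>0$. Otherwise, take $H=1+\operatorname{osc}(u)$. The bound (2) is summable in $n$, so the Borel–Cantelli lemma with $\epsilon=1,\frac12,\frac13,\dots$ gives $\hat\mu_n\to\mu$ almost surely. The means converge because $0\le\hat\mu_n\le\max h$. □

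### A.2 Proofs of Lemma 5.2 and Theorem 5.3

PROOF OF LEMMA 5.2. Let $s=T+l-1$. The state $X_{1+s}$ begins at $v_{l+T}$, which comes $T$ steps after the last node of $X_1$. For any two values of $X_1$, the resulting laws of $v_{l+T}$ are therefore within $1/4$ in total variation. Given $v_{l+T}$, the rest of $X_{1+s}$ is independent of $X_1$. Hence $\operatorname{osc}(Q^su)\le\frac14\operatorname{osc}(u)$.

Iterating $u=(h-\mu)+Qu$ gives $u=\sum_{j=0}^{s-1}(Q^jh-\mu)+Q^su$. Each $Q^jh$ takes values in $[0,M]$, so

$$\operatorname{osc}(u)\le sM+\tfrac14\operatorname{osc}(u).$$

Rearranging proves the lemma. □

PROOF OF THEOREM 5.3. Substituting $H=\frac43M(T+l-1)$ into (2) gives

$$\Pr\big[|\hat\mu_n-\mu|\ge\epsilon\mu\big]\le3\exp\Big(-\frac{\epsilon^2\mu n}{8M(T+l-1)}\Big).\tag{8}$$

With $l=k-1$ and $\mu=C$, this proves the first claim.

For the second, apply (8) with error $\epsilon/3$ to $\hat C$ and to $\hat D$. The latter averages at least $n$ values of $1/d_v$, a function with $l=1$, mean $\rho$, and maximum at most one. Under (6), each failure probability is at most $\delta/2$. If neither failure occurs, then

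$$1-\epsilon\le\frac{1-\epsilon/3}{1+\epsilon/3}\le\frac{\hat C_U}C\le\frac{1+\epsilon/3}{1-\epsilon/3}\le1+\epsilon,$$

where the last inequality uses $\epsilon\le1$. □

## B NECESSITY OF THE CONVENTIONS FOR $B_1$

This appendix is not used in the proofs above. Let $k\ge4$, let $G$ be the complete graph on $k^2$ nodes, let $g$ be the $k$-clique, and let $\varphi=\pi$. Then $T=1$ and $\|\varphi\|_\pi=1$. A state has distinct nodes with probability

$$q=\prod_{j=1}^{k-3}\Big(1-\frac j{k^2-1}\Big)\in\big[\tfrac12,1\big).$$

By symmetry, $h$ equals $C/q$ on these states, and it vanishes on all others. Thus $M/C\le2$.

*Restriction on $\delta$.* Fix $k$, $\zeta$, and $0<\epsilon<1/q-1$. As $\delta\to1$, we have $B_1\to0$, so $n=1$ is eventually allowed. But then $\hat C\in\{0,C/q\}$, and the probability of success is zero.

*Dependence on $k$.* Suppose $\zeta$ is independent of $k$, and take $\epsilon=1/2$ and $\delta=1/3$. Then the fixed value $n=\lceil8\zeta\log3\rceil$ is at least $B_1$ for all $k$. For $k>n$, the nodes $v_n,\dots,v_{k-1}$ belong to each of $X_1,\dots,X_n$. They are distinct with probability

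$$\prod_{j=1}^{k-n-2}\Big(1-\frac j{k^2-1}\Big)\longrightarrow e^{-1/2}<\tfrac23\qquad(k\to\infty).$$

So for large $k$, we have $\hat C=0$ with probability greater than $\delta$.

The proof in [3] takes the mixing time of the chain $(X_t)$ to be $T$, omitting the shift by $k-2$ that appears in Lemma 5.2. For the sizes $k\le5$ emphasized there, this affects only the constant.

## REFERENCES

[1] R. Cerf. 2022. A martingale minimax exponential inequality for Markov chains. arXiv:2211.04856.

[2] X. Chen, Y. Li, P. Wang, and J. C. S. Lui. 2016. A general framework for estimating graphlet statistics via random walk. *Proc. VLDB Endow.* 10, 3, 253–264.

[3] X. Chen and J. C. S. Lui. 2018. Mining graphlet counts in online social networks. *ACM Trans. Knowl. Discov. Data* 12, 4, Article 41.

[4] K.-M. Chung, H. Lam, Z. Liu, and M. Mitzenmacher. 2012. Chernoff-Hoeffding bounds for Markov chains: Generalized and simplified. In *Proc. STACS*. 124–135.

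[5] M. D. Donsker and S. R. S. Varadhan. 1975. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* 28, 1–47.

[6] P. W. Glynn and D. Ormoneit. 2002. Hoeffding's inequality for uniformly ergodic Markov chains. *Statist. Probab. Lett.* 56, 2, 143–146.

[7] G. Han and H. Sethu. 2016. Waddling random walk: Fast and accurate mining of motif statistics in large graphs. arXiv:1605.09776.

[8] D. Huang and X. Li. 2024. Bernstein-type inequalities for Markov chains and Markov processes: A simple and robust proof. arXiv:2408.04930.

[9] O. Kachaiev. 2026. A short operator proof of Hoeffding inequalities for Markov chains. arXiv:2609.23098.

[10] I. Kontoyiannis and S. P. Meyn. 2005. Large deviations asymptotics and the spectral theory of multiplicatively regular Markov processes. arXiv:math/0509310.

[11] P. Lezaud. 1998. Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.* 8, 3, 849–867.

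[12] V. Moulos. 2020. A Hoeffding inequality for finite state Markov chains and its applications to Markovian bandits. arXiv:2001.01199.

[13] J. R. Norris. 1998. *Markov Chains*. Cambridge University Press.

[14] D. Paulin. 2015. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.* 20, 79, 1–32.

[15] M. Saks, A. Srinivasan, and R. Valieva. 2026. Concentration from product moments via an additional element of randomness. arXiv:2608.04125.

[16] P. Wang, J. C. S. Lui, B. Ribeiro, D. Towsley, J. Zhao, and X. Guan. 2014. Efficiently estimating motif statistics of large networks. *ACM Trans. Knowl. Discov. Data* 9, 2, Article 8.

[17] J.-X. Zhu. 2026. Bernstein-type inequalities for Markov processes via resolvent estimates. arXiv:2611.21444.
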